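\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,microtype}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\AW}{\mathsf{AW}[*]}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathsf E}
\newcommand{\A}{\mathsf A}
\newcommand{\PW}{\textnormal{\textsc{Plurality SPNE Winner}}}
\newcommand{\QVS}{\textnormal{\textsc{Quantified Vector Sum}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\title{Equilibria of Sequential Plurality Voting with Abstention:\\
PSPACE-Completeness for Two Voter Types and Unrestricted Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
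We study Plurality elections in which the ballots are cast publicly, one at a time. A voter can save a small cost by abstaining, ties are settled by a uniform lottery, and utilities are given in binary. \citet{E26} proved that it is $\PSPACE$-complete to decide whether a given candidate is a winner in subgame-perfect equilibrium, provided that each voter can be confined to a prefix of her ranking. In that reduction, no two voters have the same utility function. We prove that the problem is $\PSPACE$-complete when ballots are unrestricted and the entire electorate has only \emph{two} distinct utility functions. This holds even if the two functions are single-peaked on a common axis and are negatives of each other on all but two candidates. The number of types is optimal, since the problem is trivial with one type. With two types, the problem is also $\AW$-hard with respect to the number of voters $n$. Under the Exponential Time Hypothesis, it cannot be solved in time $f(n)\cdot s^{o(n)}$ on inputs of size $s$, whereas backward induction takes time $s^{O(n)}$.
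\end{abstract}

\section{Background}
We work in the model of \citet{DE10}, as formulated by \citet{E26}.

\subsection{Basic Setup}
An election has a set $\C$ of $m$ candidates and $n$ voters $v_1,\dots,v_n$, who act in this order. Voter $v$ has a utility function $U_v:\C\to\mathbb Q$, whose values are written in binary. When her turn comes, she sees the earlier ballots and chooses any ballot in $\C\cup\{\bot\}$, where $\bot$ stands for abstention. The \emph{winner set} $W$ consists of the candidates with the most votes; it is $\C$ if nobody votes.

One member of $W$ is then drawn uniformly at random. For any function $U$ on $\C$ that represents utilities, we write $U(W)=\frac1{|W|}\sum_{c\in W}U(c)$. The payoff of $v$ is $U_v(W)$ if she abstains and $U_v(W)-\varepsilon$ if she votes. As in the two papers above, for every voter $v$ and all distinct non-empty $W,W'\subseteq\C$ we require
\begin{gather}
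U_v(W)\ne U_v(W'),\label{eq:distinct}\\
0<\varepsilon<|U_v(W)-U_v(W')|.\label{eq:cost}
\end{gather}

Two voters have the same \emph{type} if their utility functions are identical, and the voters of one type form a \emph{party}. Members of a party remain separate players: each casts her own ballot and pays her own cost.

\subsection{Games and Equilibria}
A \emph{history} $h$ is a sequence of at most $n$ ballots. It is \emph{complete} if its length $|h|$ equals $n$. We write $hb$ for $h$ followed by the ballot $b$, and $s_h(c)$ for the number of votes for $c$ in $h$. For a party $X$, we write $r_X(h)$ for the number of its members who have yet to act.

A strategy of $v_i$ assigns a ballot to each history of length $i-1$. A strategy profile is a \emph{subgame-perfect Nash equilibrium (SPNE)} if there is no history after which a remaining voter gains by changing her strategy. An SPNE exists by backward induction. Given an SPNE, the \emph{play from $h$} is the complete history that starts with $h$ and then follows the equilibrium strategies. We denote its winner set by $W(h)$. Thus $W(g)=W(h)$ for every prefix $g$ of this play that extends $h$. By~\eqref{eq:cost}, if $v$ is to act at $h$, then
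\begin{equation}\label{eq:bi}
U_v(W(h))=\max_{b\in\C\cup\{\bot\}}U_v(W(hb)).
\end{equation}
Together with~\eqref{eq:distinct}, this shows that $W(h)$ does not depend on the choice of SPNE. In the problem \PW, we are given an election that satisfies \eqref{eq:distinct} and~\eqref{eq:cost} and a candidate $d$, and we ask whether $d\in W(\varnothing)$, where $\varnothing$ is the empty history.

\citet{DE10} showed that this problem is easy when $n$ or $m$ is bounded by a constant, and conjectured that it is $\PSPACE$-complete in general. The closest earlier result is due to \citet{E26}, who credits the construction to Astra. She proved $\PSPACE$-completeness for a more general problem, in which voter $v$ may only abstain or vote for one of her top $k_v$ candidates, with $k_v$ given in the input. Her reduction relies on these restrictions, and it uses $n$ different types. We take two ideas from it: a large tie competes with a single fallback candidate, and a geometric perturbation of the utilities ensures~\eqref{eq:distinct}. Large ties were used earlier by \citet{DE10} to encode exact covers in simultaneous voting.

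\section{Main Result}

\begin{theorem}\label{thm:main}
\PW\ is $\PSPACE$-complete for elections with two voter types. This remains true if, in addition,
\begin{itemize}
\item[(i)] the two utility functions are negatives of each other on all but two candidates;
\item[(ii)] both are single-peaked on a common axis; and
\item[(iii)] the two parties act alternately, apart from the first four and the last four voters.
\end{itemize}
\end{theorem}

Ballots are unrestricted here. Thus Theorem~\ref{thm:main} implies the statement conjectured by \citet{DE10} and, by taking $k_v=m$, the hardness result of \citet{E26}. The same reduction determines how the running time must depend on the number of voters.

\begin{theorem}\label{thm:param}
For elections with two voter types, \PW\ is $\AW$-hard when parameterized by $n$. Unless the Exponential Time Hypothesis (ETH) fails, it has no algorithm with running time $f(n)\cdot s^{o(n)}$, where $s$ is the input size and $f$ is any function.
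\end{theorem}

We start with the upper bounds. The first of them is known \citep{DE10,E26}.

\begin{proposition}\label{prop:upper}
\PW\ can be solved in polynomial space and time $(m+1)^n\cdot s^{O(1)}$.
\end{proposition}
\begin{proof}
Evaluate~\eqref{eq:bi} recursively. The recursion has depth $n$ and branching factor $m+1$. Each level stores only the current ballot and the best winner set found so far.
\end{proof}

Our basic tool is the following observation. We say that a party $X$ \emph{commits to $c$ at $h$} if all its members who act after $h$ vote for $c$. A winner set is \emph{possible} under this commitment if it results from some choice of ballots by the other remaining voters. A party cannot actually bind its members, but in equilibrium it does at least as well as a commitment would guarantee.

\begin{lemma}\label{lem:commit}
For every history $h$, party $X$ and candidate $c$, we have $U_X(W(h))\ge U_X(W')$ for some winner set $W'$ that is possible when $X$ commits to $c$ at $h$. Here $U_X$ is the utility function of the members of $X$.
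\end{lemma}
\begin{proof}
We use backward induction; the statement is trivial if $h$ is complete. If a member of $X$ acts at $h$, then $U_X(W(h))\ge U_X(W(hc))$ by~\eqref{eq:bi}, and we apply the inductive hypothesis to $hc$. Otherwise $W(h)=W(hb)$ for the equilibrium ballot $b$, and we apply it to $hb$.
\end{proof}

Lemma~\ref{lem:commit} shows that the hard instances in Theorem~\ref{thm:main} need two parties of equal size whose utilities are not exactly opposite.

\begin{proposition}\label{prop:easy}
If a party has more than $n/2$ members, then its favorite candidate is the unique equilibrium winner. If there are two parties of size $n/2$ whose utility functions are negatives of each other, then the equilibrium winner set consists of their favorite candidates.
\end{proposition}
\begin{proof}
If a majority party commits to its favorite $a$, the only possible winner set is $\{a\}$, and no other set is as good for that party. For the second claim, let $a$ and $a'$ be the favorites of the two parties. If a party $X$ commits to its favorite, that candidate wins alone or ties with one other candidate. Since $\{a,a'\}$ consists of the best and the worst candidate of $X$, we get $U_X(W(\varnothing))\ge U_X(\{a,a'\})$. This holds for both parties, so it holds with equality, and \eqref{eq:distinct} gives $W(\varnothing)=\{a,a'\}$.
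\end{proof}

Our reduction starts from a vector form of the quantified subset sum problem of \citet{T06}, which we call \QVS. An instance consists of non-empty finite sets $L_1,\dots,L_\nu\subseteq\mathbb Z^\rho$, listed explicitly, where $\nu\ge2$ is even. It is a yes-instance if the sentence
\begin{equation}\label{eq:qvs}
\Phi=\exists\ell_1\in L_1\ \forall\ell_2\in L_2\ \cdots\ \exists\ell_{\nu-1}\in L_{\nu-1}\ \forall\ell_\nu\in L_\nu:\quad \ell_1+\dots+\ell_\nu=0
\end{equation}
is true. Any other quantifier prefix can be brought into this form by inserting copies of $\{0\}$.

This problem is $\PSPACE$-hard, by the following standard encoding of quantified 3-CNF formulas, whose evaluation is $\PSPACE$-complete \citep{SM73}. Use one coordinate per clause. Replace each variable by a set with the same quantifier and one vector for each truth value; coordinate $j$ of this vector counts the literals of clause $j$ that the value makes true. Then, for each clause $j$, append an existentially quantified set $\{-e_j,-2e_j,-3e_j\}$, where $e_j$ is the $j$-th unit vector. The appended sets can bring the sum to $0$ exactly when every clause has a true literal.

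\subsection{Candidates, Voters, and Utilities}
Fix an instance $\Phi$ as in~\eqref{eq:qvs}, and let $k=2\nu+1$. Note that $k$ is odd and $k\ge5$.

The candidate set is $\C=I\cup\{p,q,z\}$. We call the members of $I$ \emph{items}. They are partitioned into $k$ \emph{groups}: for $i\in[\nu]$ we set
\[
G_i=\{x_{i,\ell},\,y_{i,\ell}:\ell\in L_i\},\qquad
G_{\nu+i}=\{\bar x_{i,\ell}:\ell\in L_i\}\cup\{o_i\},
\]
and the last group is $G_k=\{d,\bar d\}$. The designated candidate is $d$. Each item $c$ has a vector $\lambda(c)\in\mathbb Z^{\rho+1}$ and a \emph{bonus} $\pi(c)\in\mathbb Z$, given in Table~\ref{tab:items}.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lcccccc@{}}
\toprule
Item $c$ & $x_{i,\ell}$ & $y_{i,\ell}$ & $\bar x_{i,\ell}$ & $o_i$ & $d$ & $\bar d$\\
\midrule
$\lambda(c)$ & $(\ell,0)$ & $(\ell,0)$ & $(-\ell,0)$ & $(0,1)$ & $(0,-\nu)$ & $(0,0)$\\
$\pi(c)$ & $0$ & $(-1)^i\,2^{\nu-i+1}$ & $0$ & $0$ & $1$ & $0$\\
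\bottomrule
\end{tabular}
\caption{Vectors and bonuses of the items.}
\label{tab:items}
\end{table}

Let $H=1+|I|+\sum_{c\in I}\|\lambda(c)\|_1$. We define the \emph{weight} of an item $c\in G_i$, $i\in[k]$, and the \emph{target} $T$ by
\[
w(c)=\sum_{j=1}^{\rho+1}\lambda_j(c)H^{j-1}+H^{\rho+i},\qquad T=\sum_{i=1}^kH^{\rho+i}.
\]
The first sum is smaller than $H^{\rho+1}$ in absolute value, so $1\le w(c)\le T-1$ for all $c\in I$. For $S\subseteq I$, we write $w(S)$ and $\pi(S)$ for the total weight and the total bonus of $S$. We say that $S$ is \emph{feasible} if $w(S)=T$.

There are $n=3k+7=6\nu+10$ voters. They belong to an existential party $\E$ and a universal party $\A$, and they act in the order
\[
\underbrace{\A\,\E\,\A\,\A}_{\text{opening}}\quad
\underbrace{\E\,\A\ \E\,\A\ \cdots\ \E\,\A\ \A}_{3k\text{ middle voters}}\quad
\underbrace{\E\,\E\,\E}_{\text{closing}},
\]
where the pair $\E\,\A$ is repeated $(3k-1)/2$ times in the middle. Each party has $R=n/2\ge11$ members.

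We now describe what the utilities are meant to achieve. Party $\E$ likes only $z$, and party $\A$ likes only the items. Candidate $p$ is a neutral fallback. Candidate $q$ is slightly bad for $\A$ and disastrous for $\E$. A tie between $z$ and a set of items $S$ is better than $p$ for $\E$ exactly when $w(S)\le T$, and for $\A$ exactly when $w(S)\ge T$. To improve on $p$, the parties must therefore assemble a feasible set together. The bonuses make them disagree about which one.

In equilibrium, the first voter votes for $q$. This deters $\E$ from giving all its votes to $z$, since the result would be a tie between $z$ and $q$. The next three voters vote for $p$. From then until the last middle voter acts, $\E$ can secure $p$ and $\A$ can keep $z$ from winning. The remaining ballots are just enough to give three votes to $z$ and to each item of one feasible set. A middle voter who wastes her ballot thus destroys the only kind of outcome that both parties prefer to $p$. This threat takes the place of ballot restrictions.

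Formally, let $P=1+\sum_{c\in I}|\pi(c)|$ and $K=4mP$. Table~\ref{tab:util} defines integer \emph{base utilities} $u_\E$ and $u_\A$.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
 & $z$ & $p$ & $c\in I$ & $q$\\
\midrule
$u_\E$ & $KT+P$ & $0$ & $-Kw(c)+\pi(c)$ & $-2KT$\\
$u_\A$ & $-KT+P$ & $0$ & $Kw(c)-\pi(c)$ & $-1$\\
\bottomrule
\end{tabular}
\caption{Base utilities.}
\label{tab:util}
\end{table}

For every item $c$ we have
\begin{equation}\label{eq:rank}
u_\E(z)>u_\E(p)>u_\E(c)>u_\E(q),\qquad u_\A(c)>u_\A(p)>u_\A(q)>u_\A(z).
\end{equation}
To obtain the actual utilities, list the candidates as $c_1,\dots,c_m$, let $\delta=1/(4m^2)$, and set
\[
U_\E(c_j)=u_\E(c_j)+\delta^j,\qquad U_\A(c_j)=u_\A(c_j)-\delta^j,\qquad \varepsilon=\delta^{m+1}.
\]
All these numbers have polynomially many bits, and the election can be computed from $\Phi$ in polynomial time.

\subsection{Key Lemmas}
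We first check that the election is a valid instance and that the perturbation can be ignored.

\begin{lemma}\label{lem:perturb}
The election satisfies \eqref{eq:distinct} and~\eqref{eq:cost}. Moreover, for $X\in\{\E,\A\}$, if $U_X(W)\ge U_X(W')$ then $u_X(W)\ge u_X(W')$.
\end{lemma}
\begin{proof}
Let $W\ne W'$ be non-empty. The perturbation moves $u_X(W)$ and $u_X(W')$ in the same direction, each by at most $\delta$. If these two numbers differ, then they differ by at least $1/m^2=4\delta$. In that case $U_X(W)-U_X(W')$ has the same sign as $u_X(W)-u_X(W')$ and absolute value at least $3\delta>\varepsilon$.

Suppose now that $u_X(W)=u_X(W')$. Let $c_j$ be the first candidate that has different probabilities in the uniform lotteries on $W$ and $W'$. These probabilities differ by at least $1/m^2$, so
\[
|U_X(W)-U_X(W')|\ge4\delta^{j+1}-\sum_{i>j}\delta^i\ge2\delta^{j+1}>\varepsilon.\qedhere
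\]
\end{proof}

It follows that \eqref{eq:bi} and Lemma~\ref{lem:commit} also hold for the base utilities. We use them in this form from now on.

The next two lemmas concern the items alone. They show how the feasible sets encode $\Phi$.

\begin{lemma}\label{lem:feasible}
Every feasible set contains exactly one item from each group, and hence has size $k$. For all $\ell_1\in L_1,\dots,\ell_\nu\in L_\nu$, some feasible set contains $x_{1,\ell_1},\dots,x_{\nu,\ell_\nu}$. There is such a set that also contains $d$ if and only if $\ell_1+\dots+\ell_\nu=0$.
\end{lemma}
\begin{proof}
For $S\subseteq I$ we have
\[
w(S)-T=\sum_{j=1}^{\rho+1}\Bigl(\sum_{c\in S}\lambda_j(c)\Bigr)H^{j-1}+\sum_{i=1}^k\bigl(|S\cap G_i|-1\bigr)H^{\rho+i}.
\]
The coefficients of the powers of $H$ are integers of absolute value less than $H$. If one of them is non-zero, then the lowest such coefficient is not divisible by $H$, so the whole expression is non-zero. Thus $S$ is feasible if and only if it has one item from each group and $\sum_{c\in S}\lambda(c)=0$.

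In particular, $\{x_{i,\ell_i},\bar x_{i,\ell_i}:i\in[\nu]\}\cup\{\bar d\}$ is feasible. If a feasible set contains $d$, then the last coordinate of $\lambda$ forces it to contain every $o_i$. It remains to note that $\{x_{i,\ell_i},o_i:i\in[\nu]\}\cup\{d\}$ is feasible if and only if $\sum_i\ell_i=0$.
\end{proof}

A sequence of items is \emph{legal} if no item occurs in it more than three times and some feasible set contains all its items. A legal sequence of length less than $3k$ has a legal extension. A legal sequence of length $3k$ lists each item of some feasible set $S$ exactly three times.

In the \emph{selection game}, two players $\E$ and $\A$ build a legal sequence of length $3k$, one item at a time. They move in the order of the middle voters, so move $t<3k$ belongs to $\E$ if $t$ is odd and to $\A$ if $t$ is even. Player $\E$ maximizes the bonus $\pi(S)$ of the final set $S$, and $\A$ minimizes it. Related games, in which the players choose the order of their decisions, were studied by \citet{S78} for formulas and by \citet{PW21} for knapsacks. In our game, the items $y_{i,\ell}$ enforce the order of the quantifiers.

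\begin{lemma}\label{lem:selection}
The minimax value of the selection game is $1$ if $\Phi$ is true and $0$ if $\Phi$ is false.
\end{lemma}
\begin{proof}
Call move $i\le\nu$ \emph{orderly} if it is an item of the form $x_{i,\ell}$. By Lemma~\ref{lem:feasible}, every orderly move is legal as long as all earlier moves were orderly.

Suppose that move $i\le\nu$ is the first move that is not orderly. We claim that the other player can ensure that the final set $S$ contains an item $y_{i,\ell}$. This is clear if move $i$ is such an item. Otherwise, no item of $G_i$ has been played. Take a feasible set containing all items played so far, and let its member of $G_i$ be $x_{i,\ell}$ or $y_{i,\ell}$. These two items have the same weight, so $y_{i,\ell}$ is a legal reply at move $i+1$. This proves the claim.

In this situation, $S$ contains no item $y_{j,\ell'}$ with $j<i$. The bonuses of its items $y_{j,\ell'}$ with $j>i$ have total absolute value at most $\sum_{j=i+1}^{\nu}2^{\nu-j+1}=2^{\nu-i+1}-2$, and $d$ contributes $0$ or $1$. Hence $\pi(S)\ge2$ if move $i$ was made by $\A$, and $\pi(S)\le-1$ if it was made by $\E$. On the other hand, if the first $\nu$ moves are all orderly, then $\pi(S)=1$ if $d\in S$ and $\pi(S)=0$ otherwise. So, by making orderly moves and punishing the first departure as above, $\E$ guarantees $\pi(S)\ge0$ and $\A$ guarantees $\pi(S)\le1$.

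If $\Phi$ is true, let $\E$ choose her orderly moves according to a winning strategy for~\eqref{eq:qvs}. If $\A$ makes only orderly moves, the chosen vectors sum to $0$, so $\E$ can play $d$ at move $\nu+1$. Thus $\E$ guarantees $\pi(S)\ge1$. If $\Phi$ is false, let $\A$ follow a winning strategy for~\eqref{eq:qvs} in the same way. If $\E$ makes only orderly moves among the first $\nu$ moves, the chosen vectors do not sum to $0$, so $d\notin S$. Thus $\A$ guarantees $\pi(S)\le0$.
\end{proof}

We return to the election. A \emph{deal} is a winner set of the form $S\cup\{z\}$ or $S\cup\{p,z\}$, where $S$ is feasible. The following lemma collects the comparisons between winner sets that we need.

\begin{lemma}\label{lem:values}
Let $W\subseteq\C$ be non-empty.
\begin{itemize}
\item[(a)] If $W$ is a deal with item set $S$, then $u_\E(W)=(P+\pi(S))/|W|$ and $u_\A(W)=(P-\pi(S))/|W|$. Both numbers lie strictly between $0$ and $P$.
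\item[(b)] If $z\notin W$, then $u_\E(W)\le0$, with equality only for $W=\{p\}$, and $u_\A(W)\ge-1$. If, moreover, $W$ contains an item, then $u_\A(W)>P$.
\item[(c)] If $W=\{z\}$, or $W=\{z,c\}$ with $c\in I\cup\{p\}$, then $u_\E(W)>P$.
\item[(d)] If $u_\E(W)\ge0$ and $u_\A(W)\ge-1$, then $W$ is a deal or $W=\{p\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $w(S)=T$, $|\pi(S)|<P$ and $|W|\ge2$.

The first sentence of (b) follows from~\eqref{eq:rank}. Each item $c$ has $u_\A(c)\ge K-P+1$. So if $W$ contains an item and not $z$, then $u_\A(W)\ge(K-P)/m>P$.

For (c), we have $u_\E(z)>P$, and $u_\E(c)\ge-K(T-1)-P$ for every $c\in I\cup\{p\}$. Hence $u_\E(\{z,c\})\ge K/2>P$.

For (d), suppose that $W\ne\{p\}$. Then $z\in W$ by (b). Also $q\notin W$, because $u_\E(z)+u_\E(q)<0$ and $u_\E$ is positive only at $z$. Writing $S=W\cap I$, we get
\[
|W|\,u_\E(W)=K(T-w(S))+P+\pi(S),\qquad |W|\,u_\A(W)=K(w(S)-T)+P-\pi(S).
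\]
If $w(S)\ne T$, one of these quantities is less than $-K+2P<-m$. The corresponding average is then less than $-1$, a contradiction. So $S$ is feasible.
\end{proof}

Fix an SPNE of the election. We first show that, after an initial vote for $q$, a deal leaves no ballot to spare.

\begin{lemma}\label{lem:count}
Let $h$ be a history that starts with $q$ and has $|h|\le n-3$. Suppose that $|h|\le n-5$ or $s_h(p)\ge3$. If $W(h)$ is a deal with item set $S$, then ballots $2,\dots,n-3$ of the play from $h$ consist of exactly three votes for each member of $S\cup\{p\}$, and nothing else.
\end{lemma}
\begin{proof}
Let $M$ be the winning score in the play from $h$. There are at least $k+1$ winners, and $4(k+1)>3k+7=n$, so $M\le3$. Let $g$ be the prefix of the play of length $n-3$. Only three $\E$-voters remain at $g$. If $s_g(z)+3>M$, then committing to $z$ at $g$ yields $\{z\}$. Lemmas \ref{lem:commit} and~\ref{lem:values}(c) would then give $u_\E(W(h))>P$, contrary to Lemma~\ref{lem:values}(a). Therefore $M=3$ and $s_g(z)=0$, and the last three ballots are for $z$.

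Next we show that $p$ is a winner. This is clear if $s_h(p)\ge3$. Suppose that $|h|\le n-5$ and $p\notin W(h)$. Let $g'$ be the prefix of the play of length $n-5$, so that the remaining voters are $\A\,\A\,\E\,\E\,\E$. At most two of them vote for items in the play, and $|S|\ge5$, so some item $c\in S$ has $s_{g'}(c)=3$. Further, $s_{g'}(z)=0$, and the losers $p$ and $q$ have at most two votes each. If $\A$ commits to $c$ at $g'$, then $c$ ends with at least five votes, $p$ and $q$ with at most five each, and $z$ with at most three. Every possible winner set thus contains an item and does not contain $z$. Lemmas \ref{lem:commit} and~\ref{lem:values}(b) give $u_\A(W(h))>P$, again contrary to Lemma~\ref{lem:values}(a).

Hence $W(h)=S\cup\{p,z\}$. The winners receive $3(k+2)=n-1$ votes in total, which accounts for all ballots except the first.
\end{proof}

We can now show that the middle voters play the selection game. Call a history \emph{regular} if it consists of $(q,p,p,p)$ followed by a legal sequence of items. For a regular history $h$, let $\operatorname{val}(h)$ be the minimax value of the selection game continued from that sequence.

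\begin{lemma}\label{lem:middle}
If $h$ is regular, then $W(h)=S\cup\{p,z\}$ for a feasible set $S$ with $\pi(S)=\operatorname{val}(h)$.
\end{lemma}
\begin{proof}
We use backward induction. If $|h|=n-3$, then $p$ and the items of a feasible set $S$ have three votes each, $q$ has one vote, and no other candidate has any. Committing to $z$ gives $\E$ the deal $S\cup\{p,z\}$, so $u_\E(W(h))>0$. By Lemma~\ref{lem:values}(b), $z\in W(h)$. This requires all three closing voters to vote for $z$, so $W(h)=S\cup\{p,z\}$.

Now let $|h|<n-3$, and let $X$ be the party of the voter who acts at $h$. Consider a ballot $b$ such that $hb$ is not regular. Then $W(hb)$ is not a deal. Indeed, otherwise Lemma~\ref{lem:count} would show that the middle ballots of the play from $hb$ form a legal sequence, and $hb$ would be regular. We claim that $u_X(W(hb))\le0$. There are two cases.

\begin{itemize}
\item $X=\A$. At $hb$ we have $r_\E\ge r_\A+2$. Candidate $p$ has at least three votes, and every other candidate has at most four. If $\E$ commits to $p$, then $p$ ends with at least $3+r_\E>4+r_\A$ votes and is the unique winner. Hence $u_\E(W(hb))\ge0$. Since $W(hb)$ is not a deal, Lemma~\ref{lem:values}(d) gives $u_\A(W(hb))\le0$.

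\item $X=\E$. At $hb$ we have $r_\E=r_\A+1$. Candidate $p$ has at least three votes, and $z$ has at most one. If $\A$ commits to $p$, then $p$ ends with at least $3+r_\A>1+r_\E$ votes, so $z$ loses. Hence $u_\A(W(hb))\ge-1$ by Lemma~\ref{lem:values}(b). Since $W(hb)$ is not a deal, Lemma~\ref{lem:values}(d) gives $u_\E(W(hb))\le0$.
\end{itemize}

On the other hand, there is at least one ballot $b$ such that $hb$ is regular. For each such ballot, the inductive hypothesis and Lemma~\ref{lem:values}(a) give
\[
u_\E(W(hb))=\frac{P+\operatorname{val}(hb)}{k+2}>0,\qquad u_\A(W(hb))=\frac{P-\operatorname{val}(hb)}{k+2}>0.
\]
By~\eqref{eq:bi}, the equilibrium ballot $b$ keeps the history regular. Among the ballots that do so, it maximizes $\operatorname{val}(hb)$ if $X=\E$ and minimizes it if $X=\A$. Thus $\operatorname{val}(hb)=\operatorname{val}(h)$, which completes the induction.
\end{proof}

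Our last lemma is needed for the opening. After its first vote for $q$, party $\A$ might try to extract concessions by threatening to vote for $q$ until the end. This threat is not credible if $\E$ answers with $p$.

\begin{lemma}\label{lem:threat}
We have $u_\E(W(q,p))\ge0$.
\end{lemma}
\begin{proof}
For $2\le t\le n-4$, let $h_t$ be the history of length $t$ in which all $\A$-voters vote for $q$ and all $\E$-voters vote for $p$. Suppose that an $\A$-voter acts at $h_t$ and casts a ballot $b\ne q$. If $\E$ then commits to $p$, candidate $p$ ends with at least $R$ votes. Every other candidate gets votes only from $\A$, whose ballots are not all the same, so it ends with at most $R-1$ votes. Therefore
\begin{equation}\label{eq:blink}
u_\E(W(h_tb))\ge0\qquad\text{whenever an $\A$-voter acts at $h_t$ and $b\ne q$.}
\end{equation}

We prove that $u_\E(W(h_t))\ge0$ by backward induction on $t$. At $h_{n-4}$ the last $\A$-voter acts. Here $q$ has $R-1$ votes, $p$ has $R-3$, and no other candidate has any. If she votes for $q$, the winner set will be $\{q\}$ or $\{p,q\}$, and $u_\A$ is negative on both. If she votes for $p$, then $z$ ends with at most $3<R-1$ votes and loses. By~\eqref{eq:blink} and Lemma~\ref{lem:values}(b), the winner set is then $\{p\}$, on which $u_\A$ is zero. So her equilibrium ballot is not $q$, and \eqref{eq:blink} gives $u_\E(W(h_{n-4}))\ge0$.

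Let $t<n-4$. If an $\E$-voter acts at $h_t$, then $u_\E(W(h_t))\ge u_\E(W(h_{t+1}))\ge0$ by~\eqref{eq:bi}. If an $\A$-voter acts, then her equilibrium ballot either leads to $h_{t+1}$ or is covered by~\eqref{eq:blink}. The lemma is the case $t=2$.
\end{proof}

\section{Putting It All Together}
It remains to show that the voters reach the selection game of their own accord.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We analyze the opening backwards.

\begin{claim}\label{clm:opening}
In every SPNE, the first four ballots are $q,p,p,p$.
\end{claim}
\begin{proof}
\emph{The third and fourth ballots.} Consider the play from $(q,p)$, and let $b$ and $b'$ be its next two ballots. Both are cast by $\A$-voters. Applying \eqref{eq:bi} twice, and then Lemmas \ref{lem:middle} and~\ref{lem:values}(a), we get
\[
u_\A(W(q,p))\ge u_\A(W(q,p,p,p))>0.
\]
By Lemmas \ref{lem:threat} and~\ref{lem:values}(d), $W(q,p)$ is a deal. Lemma~\ref{lem:count} now gives $b,b'\in I\cup\{p\}$.

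Suppose that $(b,b')\ne(p,p)$. At the history $(q,p,b,b')$, every candidate has at most two votes, $q$ has one, and $r_\E=r_\A+2$. If $\E$ commits to $z$, then $z$ ends with at least $r_\A+2$ votes. Another candidate can match this only if it already has two votes and receives all $r_\A>0$ remaining votes of $\A$. So every possible winner set is $\{z\}$ or $\{z,c\}$ with $c\in I\cup\{p\}$. By Lemma~\ref{lem:values}(c), $u_\E(W(q,p))>P$, which is impossible for a deal. Hence $b=b'=p$.

\emph{The second ballot.} Consider the play from $(q)$. By \eqref{eq:bi} and the previous step,
\[
u_\E(W(q))\ge u_\E(W(q,p))>0.
\]
If all $\A$-voters voted for $q$ and all $\E$-voters for $z$, the winner set would be $\{q,z\}$, and $u_\E(\{q,z\})<0$. So some ballot in the play departs from this pattern. Let $b$ be the first such ballot, and let $g$ be the history before it. Then $W(g)=W(gb)=W(q)$.

Suppose that $b$ is cast by an $\A$-voter. If $\E$ commits to $z$ at $gb$, then $z$ ends with at least $R$ votes and every other candidate with at most $R-1$. Since $z$ is the unique favorite of $\E$, this gives $W(gb)=\{z\}$. However, if $\A$ commits to $q$ at $g$, then $q$ ends with at least $R$ votes and is a winner. Since $z$ is the unique worst candidate of $\A$, this gives $W(g)\ne\{z\}$, a contradiction.

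Hence $b$ is cast by an $\E$-voter. If $\A$ commits to $q$ at $gb$, then $q$ ends with at least $R$ votes and $z$ with at most $R-1$. By Lemma~\ref{lem:values}(b), $u_\A(W(q))\ge-1$. So $W(q)$ is a deal by Lemma~\ref{lem:values}(d), and the second ballot lies in $I\cup\{p\}$ by Lemma~\ref{lem:count}.

Suppose that it is an item $c$. At $(q,c)$, each party has $R-1$ voters left. If $\A$ commits to $c$, then $c$ ends with at least $R$ votes and is a winner, while $z$ ends with at most $R-1$ votes. By Lemma~\ref{lem:values}(b), $u_\A(W(q))>P$, which is impossible for a deal. Hence the second ballot is $p$.

\emph{The first ballot.} We have $u_\A(W(\varnothing))\ge u_\A(W(q))>0$. Suppose that the first ballot is $b\ne q$. If $\E$ then commits to $z$, candidate $z$ ends with at least $R$ votes. Another candidate can match this only by receiving all votes of $\A$, including the first. So every possible winner set is $\{z\}$, or $\{z,b\}$ with $b\in I\cup\{p\}$. By Lemma~\ref{lem:values}(c), $u_\E(W(\varnothing))>P$. Since also $u_\A(W(\varnothing))>0$, this contradicts parts (a) and (d) of Lemma~\ref{lem:values}. Hence the first ballot is $q$.
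\end{proof}

By Claim~\ref{clm:opening} and Lemmas \ref{lem:middle} and~\ref{lem:selection}, the equilibrium winner set is $S\cup\{p,z\}$ for a feasible set $S$, where $\pi(S)=1$ if $\Phi$ is true and $\pi(S)=0$ otherwise. The only item with an odd bonus is $d$. Therefore $d$ is a winner if and only if $\Phi$ is true. The election has two types, and it is a valid instance by Lemma~\ref{lem:perturb}. This proves hardness, and Proposition~\ref{prop:upper} gives membership in $\PSPACE$.

We finally check the additional properties. We have $U_\A(c)=-U_\E(c)$ for all $c\notin\{q,z\}$, which is (i). For (ii), place the candidates on an axis in decreasing order of $U_\E$. By~\eqref{eq:rank}, the axis lists $z$, then $p$, then the items, and then $q$. Along it, $U_\A$ increases up to the last item and then drops, so both functions are single-peaked. Property (iii) is immediate from the order of the voters.
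\end{proof}

The number of voters in our election depends only on the number of sets $L_i$, and not on their sizes. This is what yields the second theorem.

\begin{proof}[Proof of Theorem~\ref{thm:param}]
We have shown that an instance of \QVS\ with $\nu$ sets can be turned in polynomial time into an equivalent election with two types and $n=6\nu+10$ voters.

\emph{Hardness for $\AW$.} Deciding whether a graph satisfies a first-order sentence is $\AW$-complete when parameterized by the length of the sentence \citep{DFT96,FG06}. We encode this problem as \QVS; see \citet{GM24} for a related encoding by alternating subset sums. Write the sentence as $Q_1a_1\cdots Q_ta_t\,\psi$, where $t\ge2$ and $\psi$ is quantifier-free, and identify the vertices with positive integers. For vertices $a,a'$, let $\tau(a,a')$ be $0$ if they are equal, $1$ if they are adjacent, and $2$ otherwise. The truth of $\psi$ depends only on the \emph{pattern} $(\tau(a_i,a_j))_{i<j}$.

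We use three coordinates for each pair $(i,j)$ with $1\le i<j\le t$, and the following sets, in this order. All unspecified coordinates are zero.
\begin{itemize}
\item For $i=1,\dots,t$, a set quantified by $Q_i$, with one vector for each vertex $a$. This vector has $a$ in the first coordinate of every pair $(i,j)$ and in the second coordinate of every pair $(j,i)$.
\item For each pair $(i,j)$, an existentially quantified set with one vector for each ordered pair of vertices $a,a'$. This vector equals $(-a,-a',\tau(a,a'))$ on the coordinates of $(i,j)$.
\item One existentially quantified set with a vector for each pattern $\theta\in\{0,1,2\}^{\binom t2}$ that makes $\psi$ true. This vector has $-\theta_{ij}$ in the third coordinate of each pair $(i,j)$. If there is no such pattern, we output a fixed no-instance.
\end{itemize}
Once the vectors for $a_1,\dots,a_t$ are chosen, the remaining sets can bring the sum to $0$ if and only if $\psi(a_1,\dots,a_t)$ holds. After padding we have $\nu=O(t^2)$, so this is a parameterized reduction.

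\emph{The lower bound under ETH.} By the sparsification lemma \citep{IPZ01}, ETH implies that there is a $\gamma>0$ such that 3-SAT cannot be solved in time $O(2^{\gamma r})$, where $r$ is the number of variables plus the number of clauses. The encoding in Section~2 turns a 3-CNF formula into $r$ existentially quantified sets of at most three vectors each. Fix an integer $t$, and split these sets into $t$ blocks of at most $\lceil r/t\rceil$ sets. Replace each block by the set of all sums that take one vector from each of its sets; there are at most $3^{\lceil r/t\rceil}$ such sums. After padding, we have an equivalent instance with $\nu=2t$.

The resulting election has $n=12t+10$ voters. For large $r$, its size and its construction time are at most $(r\,3^{r/t})^{\kappa}$, where $\kappa$ is an absolute constant. An algorithm with running time $f(n)\cdot s^{o(n)}$ would therefore solve 3-SAT in time $O(2^{\gamma r})$ once $t$ is a sufficiently large constant.
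\end{proof}

\begin{remark}
The analysis uses the cost of voting only through~\eqref{eq:bi}, and none of the deviations or commitments that it relies on involves abstention. Both theorems therefore also hold if $\varepsilon=0$, and if voting is compulsory. Our utilities are exponentially large, but this is unavoidable in the model: under~\eqref{eq:distinct}, all sets of $\lfloor m/2\rfloor$ candidates have different total utilities, so integer utilities must span an exponential range.
\end{remark}

Our proof depends on the uniform lottery over tied winners, and on the short runs of voters from one party near the two ends of the order. We do not know the complexity of two-type elections with lexicographic tie-breaking, or with a strictly alternating order.

\begin{thebibliography}{10}

\bibitem[Desmedt and Elkind(2010)]{DE10}
Y.~Desmedt and E.~Elkind.
Equilibria of plurality voting with abstentions.
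In \emph{Proceedings of the 11th ACM Conference on Electronic Commerce}, pages 347--356, 2010.

\bibitem[Downey et~al.(1996)]{DFT96}
R.~G. Downey, M.~R. Fellows, and U.~Taylor.
The parameterized complexity of relational database queries and an improved characterization of W[1].
In \emph{Combinatorics, Complexity, and Logic (DMTCS '96)}, pages 194--213, 1996.

\bibitem[Elkind(2026)]{E26}
E.~Elkind.
Subgame-perfect Nash equilibria of plurality voting with abstention: a PSPACE-completeness result for restricted ballots.
arXiv:2609.24292, 2026.

\bibitem[Flum and Grohe(2006)]{FG06}
J.~Flum and M.~Grohe.
\emph{Parameterized Complexity Theory}.
Springer, 2006.

\bibitem[Gutleben and Meier(2024)]{GM24}
J.~Gutleben and A.~Meier.
A SUBSET-SUM characterisation of the A-hierarchy.
arXiv:2409.07996, 2024.

\bibitem[Impagliazzo et~al.(2001)]{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
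\emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem[Pieterse and Woeginger(2021)]{PW21}
A.~Pieterse and G.~J. Woeginger.
The subset sum game revisited.
\emph{Theory of Computing Systems}, 2021. doi:10.1007/s00224-021-10034-z.

\bibitem[Schaefer(1978)]{S78}
T.~J. Schaefer.
On the complexity of some two-person perfect-information games.
\emph{Journal of Computer and System Sciences}, 16(2):185--225, 1978.

\bibitem[Stockmeyer and Meyer(1973)]{SM73}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In \emph{Proceedings of the 5th ACM Symposium on Theory of Computing}, pages 1--9, 1973.

\bibitem[Travers(2006)]{T06}
S.~Travers.
The complexity of membership problems for circuits over sets of integers.
\emph{Theoretical Computer Science}, 369:211--229, 2006.

\end{thebibliography}
\end{document}
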